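# Broyden's method has q-order one from suitable initial data on generic smooth systems

Claude

*Autonomous unpublished manuscript*

**Irregular convergence on mixed linear–nonlinear systems of equations and an interval of r-orders**

## Abstract

Mannel proved that Broyden's method is locally $2d$–step q-quadratically convergent if all but $d$ equations are affine and the affine rows of the initial matrix are exact. He conjectured that it also has q-order at least $2^{1/(2d)}$. We disprove this conjecture on *every* $C^2$ system $F$ with a regular root $\bar u$ for which $F'(\bar u)v$ and $F''(\bar u)[v,v]$ are linearly independent for some direction $v$ tangent to the affine equations. This condition is generic for each $d\ge2$. Arbitrarily close to $(\bar u,F'(\bar u))$ we find initial data with exact affine rows from which the q-order is one, while the r-order is any prescribed number between $1.3$ and the golden ratio. These runs are not $3$–step q-quadratically convergent, so for $d=2$ Mannel's four steps are optimal on each such system. For $d=2$ and almost every second derivative, the same behavior occurs with $B_0=F'(u^0)$.

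**Keywords.** Broyden's method, systems of nonlinear equations, local convergence, q-order of convergence, r-order of convergence, topological shooting

**AMS subject classifications.** 49M15, 65H10, 65K05, 90C53

## 1 Introduction

Let $\bar u$ be a root of a smooth mapping $F:\mathbb R^n\to\mathbb R^n$ with invertible Jacobian $F'(\bar u)$. Broyden's method, recalled below, converges to $\bar u$ locally q-superlinearly [BDM73] and $2n$–step q-quadratically [Gay79]. We ask whether a single step can be guaranteed to do more than q-superlinear convergence promises.

**Algorithm BROY: Broyden's method**

> Given $(u^0,B_0)$, repeat for $k=0,1,2,\dots$ as long as $F(u^k)\ne0$:
>
> $s^k:=-B_k^{-1}F(u^k),\qquad u^{k+1}:=u^k+s^k,\qquad y^k:=F(u^{k+1})-F(u^k),$
>
> $B_{k+1}:=B_k+(y^k-B_ks^k)(s^k)^T/\|s^k\|^2.$

Mannel [Man21a] reduced Gay's $2n$ steps to $2d$ if $n-d$ components of $F$ are affine and $B_0$ agrees with $F'$ in these rows. On the basis of high-precision experiments he proposed two further improvements: a q-order of at least $2^{1/(2d)}$ (conjecture C1), and $(2d-1)$–step q-quadratic convergence for $d\ge2$ (conjecture C2). In [Man21b] he records as unknown whether there is any q-order larger than one.

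Our results concern an arbitrary given $C^2$ system that satisfies a mild curvature condition, Assumption 2.1, which is generic for $d\ge2$.

- C1 fails on every such system. For each null sequence $(\eta_k)$ there are initial data with exact affine rows, arbitrarily close to $(\bar u,F'(\bar u))$, for which $\|u^{k+1}-\bar u\|\ge\eta_k\|u^k-\bar u\|$ infinitely often and the q-order is one (Theorem 3.7). For $d=2$ the same runs violate C2.
- The r-order of these runs can be prescribed anywhere in $[1.3,\varphi]$, where $\varphi:=(1+\sqrt5)/2$. Thus one system has a continuum of r-orders, in every dimension.
- With one nonlinear equation, exact affine rows lead to the secant method. Under a condition on the Hessian of that equation, allowing an arbitrarily small error in one affine row already permits q-order one (Corollary 3.9).
- For $d=2$ and almost every second derivative, the initial matrix can be taken to be $F'(u^0)$ (Theorem 4.2). This covers the first test problem of [Man21a].

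The proofs rest on a scalar recurrence. If $F'(\bar u)^{-1}B_k-I$ is close to a matrix with a Jordan block of size two at zero and the steps are nearly parallel, then one coefficient of its characteristic polynomial governs the iteration. Constant coefficients correspond to the secant method. We find an excursion that leaves this regime, contains one very slow step, and returns. A shooting argument then realizes infinitely many excursions in one run.

The closest earlier negative results that we know concern variable metric methods with exact line search. Following a question of Powell [Pow84], Yuan [Yua84] constructed objectives with q-orders arbitrarily close to one. Liu, Li and Wen [LLW26] obtained q-order one for BFGS on a $C^\infty$ objective, and Xu and Hu [XH26] disproved a three-step estimate for BFGS. These works design a trajectory and then build a function around it. Here $F$ is prescribed and may be a quadratic polynomial, so only the finitely many initial parameters are at our disposal.

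Three ingredients come from elsewhere. The reduction to dimension $d$ is a variant of [Man21a, Theorem 2.5]. Lemma 2.3 is an algebraic form of the mechanism behind finite termination on linear systems [Gay79, O'L95]. The shooting argument uses the idea of universal mappings [Hol67], in the spirit of covering relations [ZG04].

Section 2 derives the recurrence, and Section 3 uses it to prove the main result. Section 4 treats $B_0=F'(u^0)$ and gives examples. Section 5 is a summary.

**Notation.** Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or the spectral norm. The $j$-th row of $B$ is $B^j$, its adjugate is $\operatorname{adj}B$, and $e_1,e_2,\dots$ are the unit vectors. We abbreviate $F_k:=F(u^k)$; components of $F$ always carry an argument. The q- and r-order are those of [OR00, Chapter 9]. In particular:

- the q-order is one if $\limsup_k\|u^{k+1}-\bar u\|/\|u^k-\bar u\|^p=\infty$ for all $p>1$;
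- the r-order equals $\liminf_k|\log\|u^k-\bar u\||^{1/k}$ if this number exceeds one.

A sequence is $m$–step q-quadratically convergent if $\|u^{k+m}-\bar u\|/\|u^k-\bar u\|^2$ is bounded.

## 2 A scalar recurrence for Broyden's method

We work under the following assumption.

**Assumption 2.1.** Let $F:\mathbb R^n\to\mathbb R^n$ be $C^2$ near $\bar u$, with $F(\bar u)=0$ and $F'(\bar u)$ invertible. Let $d\le n$, let the components with index $j\in J:=\{d+1,\dots,n\}$ be affine with gradients $a_j$, and set $\mathcal S:=\{a_j:j\in J\}^\perp$. Suppose that $F'(\bar u)v$ and $F''(\bar u)[v,v]$ are linearly independent for some $v\in\mathcal S$.

The case $d=n$ is included. Both vectors vanish in the components $J$, so necessarily $d\ge2$.

Let the columns of $S$ be an orthonormal basis of $\mathcal S$, and let a tilde denote the first $d$ rows. Then $H:=\tilde F'(\bar u)S$ is invertible, and we define
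$$G(w):=H^{-1}\tilde F(\bar u+Sw)=w+Q(w,w)+o(\|w\|^2),$$
where $Q$ is symmetric and bilinear.

Let $u^0=\bar u+Sw^0$, $\tilde B_0S=HC_0$ and $B_0^j=a_j^T$ for $j\in J$. By induction, the run $(u^k,B_k)$ for $F$ and the run $(w^k,C_k)$ for $G$ satisfy
$$u^k=\bar u+Sw^k,\qquad \tilde B_kS=HC_k,\qquad B_k^j=a_j^T\quad(j\in J),$$
and $B_k$ is invertible whenever $C_k$ is. Any $C_0$ near $I$ arises from a $B_0$ near $F'(\bar u)$, by taking $\tilde B_0=\tilde F'(\bar u)+H(C_0-I)S^T$. Moreover, $B_0=F'(u^0)$ corresponds to $C_0=G'(w^0)$.

It therefore suffices to study $G$. In all proofs we rename $(G,w^k,C_k)$ as $(F,u^k,B_k)$, so that $n=d$, $\bar u=0$ and $F'(0)=I$. By Assumption 2.1 we may choose the basis such that $e_2^TQ(e_1,e_1)\neq0$.

**Remark 2.2.** The last condition in Assumption 2.1 fails exactly if $Q(w,w)$ is a multiple of $w$ for every $w$. For $d\ge2$ this means $Q(w,w)=\ell(w)w$ with a linear form $\ell$. Such $Q$ form a subspace of dimension $d$ in a space of dimension $d^2(d+1)/2$.

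We use two parameters $\gamma$ and $\beta$ with $0<|\beta|\le\gamma$, and we put
$$\kappa:=\gamma^3|\beta|,\qquad q:=-\beta\,e_2^TQ(e_1,e_1),\qquad Z:=e_1e_2^T+\sum_{i=3}^de_ie_i^T .$$
Along a run let
$$E_k:=B_k-I,\qquad \nu_k:=y^k-s^k,\qquad c^k:=s^k/\|s^k\|^2.$$
Then
$$F_{k+1}=\nu_k-E_ks^k,\qquad E_{k+1}=E_k+F_{k+1}(c^k)^T.\tag{1}$$
Define scalars $D_k,T_k$, matrices $A_k,A_k'$ and vectors $X_k$ by
$$\beta^{2-d}\det(\lambda I+E_k)=D_k+\lambda T_k+O(\lambda^2),$$
$$\beta^{2-d}\operatorname{adj}(\lambda I+E_k)=A_k+\lambda A_k'+O(\lambda^2),\qquad X_k:=A_kF_k.$$

**Lemma 2.3.** *For every step that is well-defined,*
$$X_{k+1}=A_kF_{k+1}=A_k\nu_k-D_ks^k,\qquad D_{k+1}=(c^k)^TA_k\nu_k,\tag{2}$$
$$A_k'F_{k+1}=A_k'\nu_k-X_k-(T_k+D_k)s^k,\tag{3}$$
$$T_{k+1}=T_k+(c^k)^TA_k'F_{k+1}=-D_k+(c^k)^T(A_k'\nu_k-X_k).\tag{4}$$

*Proof.* For any square matrix $M$ and vectors $f,c$ we have
$$\det(M+fc^T)=\det M+c^T\operatorname{adj}(M)f,\qquad \operatorname{adj}(M+fc^T)f=\operatorname{adj}(M)f.$$
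With $M=\lambda I+E_k$ and (1), these give $D_{k+1}=D_k+(c^k)^TA_kF_{k+1}$ and the first equalities in (2) and (4).

Comparing coefficients in $\operatorname{adj}(M)M=\det(M)I$ yields $A_kE_k=D_kI$ and $A_k+A_k'E_k=T_kI$. From $F_k=-(I+E_k)s^k$ we obtain $A_ks^k=-X_k-D_ks^k$. The remaining claims follow by inserting $F_{k+1}=\nu_k-E_ks^k$ and using $(c^k)^Ts^k=1$. □

Write $F_k=(t_k,t_k',f_k)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $d=2$, everything concerning $f_k$ is to be omitted.

**Definition 2.4.** The state $(u^k,B_k)$ is *aligned* if $t_k\ne0$ and
$$\|E_k-\beta Z\|\le\gamma^2|\beta|,\qquad\|u^k\|\le\gamma^2|\beta|,\qquad\|F_k-t_ke_1\|_\infty\le\gamma|t_k|.$$
Aligned initial data are *admissible* if $D_0\neq0$, $e_1^TX_0\ne0$ and, with $t_{-1}:=D_0/q$ and $t_{-2}:=e_1^TX_0/D_0$,
$$\|E_0-\beta Z\|\le\tfrac12\gamma^2|\beta|,\qquad\|X_0-(e_1^TX_0)e_1\|\le\gamma|e_1^TX_0|,$$
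$$|t_0|\le|\beta t_{-1}|,\qquad|t_{-1}|\le\gamma|t_{-2}|.$$
For admissible data we set
$$\varepsilon_{-2}:=t_{-1}/t_{-2},\qquad\varepsilon_{-1}:=t_0/t_{-1},\qquad\varepsilon_k:=T_k-T_{k+1}\quad(k\ge0).$$

In Sections 2 and 3 we use the following conventions.

- Constants $C$ and the constants in $O(\cdot)$ depend only on $F$ and the basis.
- The symbol $o(1)$ refers to $\gamma\to0$, uniformly in $\beta$, $k$ and the initial data.
- We write $x\approx y$ if $x/y=1+o(1)$, and $x\sim y$ if $x/y$ lies between two positive constants.

The proofs impose finitely many smallness conditions on $\gamma$, and $\gamma$ is fixed so that they hold.

**Lemma 2.5.** *Let the initial data be admissible and let the states $0,\dots,k$ be aligned.*

1) *We have $\|u^k\|\approx|t_k|$, $t_{j+1}\approx\varepsilon_jt_j$ for $-2\le j<k$, and*
$$T_{k+1}\,\varepsilon_{k-1}\varepsilon_{k-2}\approx q\,t_{k-1}.\tag{5}$$

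2) *We have $f_{k+1}=\frac{\beta}{1+\beta}f_k+O(\gamma^2|\beta t_k|)$.*

3) *Suppose in addition that*
$$\varepsilon_k\ne0,\qquad\sum_{j=0}^k|\varepsilon_j|\le\kappa,\qquad\Big|\frac{T_{k+1}\varepsilon_{k-1}\varepsilon_{k-2}}{\varepsilon_k}\Big|\le\kappa,\tag{6}$$
*and that $\|f_{k+1}\|_\infty\le\frac\gamma2|\varepsilon_kt_k|$. Then state $k+1$ is aligned and*
$$T_{k+2}\approx\frac{T_{k+1}\,\varepsilon_{k-1}\,\varepsilon_{k-2}}{\varepsilon_k}.\tag{7}$$

*Proof.* **Proof of 1):** Let state $j$ be aligned. Then $F_j=u^j+O(\|u^j\|^2)$ and $s^j=-F_j+O(|\beta t_j|)$. Hence $\|u^j\|\approx|t_j|$, and both $u^{j+1}$ and $F_{j+1}$ are $O(|\beta t_j|)$. Consequently,
$$s^j=-t_j(e_1+O(\gamma)),\qquad c^j=-\frac{e_1+O(\gamma)}{t_j},\qquad\nu_j=-t_j^2\big(Q(e_1,e_1)+o(1)\big).$$
The matrix $\operatorname{adj}(\lambda I+Z)$ is block diagonal. Its upper $2\times2$ block is $(1+\lambda)^{d-2}(\lambda I-e_1e_2^T)$, and its lower block is $O(\lambda^2)$. By homogeneity,
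$$A_j=-\beta\big(e_1e_2^T+O(\gamma^2)\big),\qquad A_j'=O(1),\qquad e_1^TA_j'=e_1^T-(d-2)e_2^T+O(\gamma^2).$$
The first equality in (4) therefore gives
$$\varepsilon_jt_j=t_{j+1}-(d-2)t'_{j+1}+O(\gamma\|F_{j+1}\|).\tag{8}$$
For $0\le j<k$, state $j+1$ is aligned and (8) shows $t_{j+1}\approx\varepsilon_jt_j$. For $j=-2,-1$ this holds by definition.

Next we claim that, for $0\le j\le k+1$,
$$D_j\approx qt_{j-1},\qquad X_j=qt_{j-2}t_{j-1}(e_1+o(1)).\tag{9}$$
For $j=0$ this is admissibility. For $j\ge1$ the first relation follows directly from (2). The second follows from (2) and the first relation for $j-1$, because $A_{j-1}\nu_{j-1}=O(|q|t_{j-1}^2)$ and $t_{j-1}=O(|\beta t_{j-2}|)$. In particular, the errors do not accumulate.

Now (4) yields
$$T_{k+1}=\frac{qt_{k-2}t_{k-1}}{t_k}(1+o(1))+O(|qt_{k-1}|+|t_k|).$$
Since $t_k=O(|\beta t_{k-1}|)$ and $t_{k-1}=O(\gamma|t_{k-2}|)$, the last term is negligible. Thus
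$$T_{k+1}\approx qt_{k-2}t_{k-1}/t_k,\tag{10}$$
which implies (5).

**Proof of 2):** By (1), $F_{k+1}=\nu_k+E_k(I+E_k)^{-1}F_k$. Here $\nu_k=O(\gamma^2|\beta t_k|)$ and
$$E_k(I+E_k)^{-1}=\beta Z(I+\beta Z)^{-1}+O(\gamma^2|\beta|).$$
Taking the last $d-2$ components proves the claim.

**Proof of 3):** Put $\tau:=\varepsilon_kt_k$. By (9), (5) and (6), $\|X_{k+1}\|\le C\kappa|\tau|$. The first component of $X_{k+1}=A_kF_{k+1}$ then gives
$$|t_{k+1}'|\le C\gamma^2(|\tau|+\|F_{k+1}\|).$$
Combining this with (8) and the bound on $f_{k+1}$, we obtain $\|F_{k+1}\|\le C|\tau|+C\gamma\|F_{k+1}\|$. Hence
$$\|F_{k+1}\|\le C|\tau|,\qquad t_{k+1}=\tau(1+O(\gamma)),\qquad t_{k+1}'=O(\gamma^2|\tau|).$$
It follows that $\|F_{k+1}-t_{k+1}e_1\|_\infty\le\gamma|t_{k+1}|$. Moreover $\|u^{k+1}\|\le\|u^k\|$, and (1) shows
$$\|E_{k+1}-E_0\|\le C\sum_{j=0}^k|\varepsilon_j|\le\tfrac12\gamma^2|\beta|.$$
So state $k+1$ is aligned. Applying (10) at $k+1$ gives $T_{k+2}\approx qt_{k-1}/\varepsilon_k$, which is (7) by (5). □

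**Remark 2.6.** Since $\varepsilon_k=T_k-T_{k+1}$, relation (7) is a closed recurrence for $(T_k)$. If $T_k$ is nearly constant, it becomes $\varepsilon_k\approx\varepsilon_{k-1}\varepsilon_{k-2}$, the law of the secant method. In this case $\varepsilon_k$ results from a cancellation, and (7) does not predict it. We will use it as a free parameter.

## 3 Irregular convergence on mixed linear–nonlinear systems

The behavior that we will produce is the following.

**Definition 3.1.** Let $\eta=(\eta_k)$ be a null sequence and let $\rho>1$. A run of Algorithm BROY is *$(\eta,\rho)$–irregular* if it is well-defined, does not terminate, converges q-superlinearly to $\bar u$, and has these properties:

1) $\|u^{k+1}-\bar u\|\ge\eta_k\|u^k-\bar u\|$ for infinitely many $k$, and the q-order is one;
2) the r-order is $\rho$;
3) the run is not $3$–step q-quadratically convergent.

To keep track of free parameters, let $K$ be a compact metric space and let $\mathcal R$ be a box, that is, a product of compact intervals. We say that a continuous map $g$ on $K$ *covers* $\mathcal R$ if for every continuous $\psi:K\to\mathcal R$ there is $x\in K$ with $g(x)=\psi(x)$. We need three facts.

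- **(a)** The identity on $\mathcal R$ covers $\mathcal R$. This is Brouwer's theorem.
- **(b)** If $g$ covers $\mathcal R$, then $g^{-1}(\mathcal R)$ is nonempty and compact, and the restriction of $g$ to it covers $\mathcal R$. Indeed, $\psi$ extends to $K$ by Tietze's theorem, and every coincidence point lies in $g^{-1}(\mathcal R)$.
- **(c)** Let $g$ cover $\mathcal R$, and let $g'$ and $\Psi:K\times\mathcal R'\to\mathcal R$ be continuous. If $g(x)=\Psi(x,r)$ implies $g'(x)=r$, then $g'$ covers $\mathcal R'$. Indeed, apply the definition to $x\mapsto\Psi(x,\psi(x))$.

**Definition 3.2.** Let $W:=[-\gamma/4,\gamma/4]^{d-2}$, and let $K$ be a compact set of admissible initial data whose states $0,\dots,k$ are aligned. We call $(K,k)$ a *family with control $(\xi,\mathcal I)$* if $\xi:K\to\mathbb R$ is continuous and $(\xi,f_k/t_k)$ covers $\mathcal I\times W$.

On such a set, the states up to $k+1$ depend continuously on the initial data. The next lemma disposes of the last $d-2$ coordinates.

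**Lemma 3.3.** *Let $(K,k)$ be a family with control $(\xi,\mathcal I)$, and let (6) hold on $K$. Then there is $K'\subset K$ such that $(K',k+1)$ is a family with the same control, and (7) holds on $K'$.*

*Proof.* With $\tau=\varepsilon_kt_k$, Lemma 2.5 2) reads
$$\frac{f_k}{t_k}=\frac{(1+\beta)\varepsilon_k}{\beta}\cdot\frac{f_{k+1}}{\tau}+O(\gamma^2).$$
The scalar coefficient is nonzero and has modulus at most $2\gamma^3$. By (c), $(\xi,f_{k+1}/\tau)$ covers $\mathcal I\times2W$. Let $K'$ be the preimage of this box and use (b). On $K'$, Lemma 2.5 3) applies and $t_{k+1}\approx\tau$. Another use of (c) shows that $(\xi,f_{k+1}/t_{k+1})$ covers $\mathcal I\times W$. □

**Definition 3.4.** Write $\Theta_k=(T,a,b):=(T_k,\varepsilon_{k-2},\varepsilon_{k-1})$. A family $(K,k)$ is *balanced* if $T\ne0$ on $K$, its control is $(T_{k+1}/T_k,[\frac34,\frac54])$, and on $K$
$$|a|\le\gamma,\qquad\Phi_k:=\sum_{j=0}^{k-1}|\varepsilon_j|+\frac{|T|+|b|}{\gamma}\le\kappa.$$
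A balanced family is

- *of type I* if $ab>0$, $|a|\le2|T|$ and $|b|\le\gamma^3|T|$ on $K$;
- *of type II* if $Tab<0$ and $|T|\le\gamma|b|$ on $K$.

The following lemma contains the core of the construction. Move A is a secant-like step. Move B leaves the secant regime, and move C returns to it.

**Lemma 3.5.** *Let $(K,k)$ be balanced with $\Theta_k=(T,a,b)$. In each of the following cases there is $K'\subset K$ on which $T_{k+1}\approx T$ and the stated relations hold.*

**A)** *If $|b|\le2|T|$ on $K$, then $(K',k+1)$ is balanced and $\varepsilon_k/(ab)\in[\frac12,2]$.*

**B)** *If $(K,k)$ is of type I and $h:=-\operatorname{sgn}(b)\sqrt{ab}$, then $(K',k+3)$ is of type II and*
$$\varepsilon_k\sim h,\qquad\varepsilon_{k+1}\approx T,\qquad\Theta_{k+3}\sim(h^2b,\;T,\;Th).$$

**C)** *If $(K,k)$ is of type II, then $(K',k+5)$ is balanced and*
$$\varepsilon_{k+4}\approx-T_{k+5},\qquad\Theta_{k+5}\sim(Tab^2,\;-Tab,\;-Tab^2).$$

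*Moreover, the sequences of moves AAA and BCA can be applied to every family of type I, and CA to every family of type II. Each produces a family of type I.*

*Proof.* Let $m:=ab$ in case A, $m:=h$ in case B, and $m:=Ta$ in case C. In all cases $m$ is continuous and $0<|m|\le2\gamma|T|$. Put $\sigma:=\varepsilon_k/m$, so that
$$T_{k+1}/T_k=1-\sigma m/T.$$
By (c), $(\sigma,[\frac12,2])$ is a control. By (b) we may assume that $\sigma\in[\frac12,2]$ throughout. Then $T_{k+1}\approx T$.

We now apply Lemma 3.3 one, three or five times. In the table, the third column is computed from $\varepsilon_{k+j}=T_{k+j}-T_{k+j+1}$ and the fourth from (7). Entries are correct up to factors $1+o(1)$, and in case C we abbreviate $\varepsilon:=\sigma Ta$.

| Move | $j$ | $\varepsilon_{k+j}$ | $T_{k+j+2}$ |
|---|---|---|---|
| A | 0 | $\sigma ab$ | $T/\sigma$ |
| B | 0 | $\sigma h$ | $Th/\sigma$ |
| B | 1 | $T$ | $h^2b$ |
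| B | 2 | $Th/\sigma$ | $\sigma^2h^2b$ |
| C | 0 | $\varepsilon$ | $b/\sigma$ |
| C | 1 | $-b/\sigma$ | $-\varepsilon b$ |
| C | 2 | $b/\sigma$ | $\varepsilon^2b$ |
| C | 3 | $-\varepsilon b$ | $\varepsilon b^2/\sigma^2$ |
| C | 4 | $-\varepsilon b^2/\sigma^2$ | $\varepsilon b^2/\sigma$ |

For $j\ge1$ no cancellation occurs in the third column. Indeed, the ratio of the smaller to the larger of $|T_{k+j}|$ and $|T_{k+j+1}|$ is, up to constants,

- $|h|$ and $|hb/T|$ in case B;
- $|T/b|$, $|\varepsilon|$, $|\varepsilon|$ and $|\varepsilon/b|$ in case C.

All these ratios are $O(\gamma)$. Every entry of the table is nonzero and at most $C(|T|+|b|)$ in modulus. Together with $\Phi_k\le\kappa$, this verifies (6) before each application of Lemma 3.3.

Let $k'$ be the final time. The table shows that
$$T_{k'+1}/T_{k'}=\theta\sigma^i,$$
where $\theta\approx1$ is continuous and $i=-1,2,1$ in cases A, B, C. For $r\in[\frac34,\frac54]$ we have $(r/\theta)^{1/i}\in[\frac12,2]$. Hence (c) restores the control $(T_{k'+1}/T_{k'},[\frac34,\frac54])$.

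Next we check $\Phi_{k'}\le\Phi_k$. In case A we have $|\varepsilon_k|\le2\gamma|b|$, so
$$\Phi_{k+1}-\Phi_k\le(1+2/\gamma)|\varepsilon_k|-|b|/\gamma\le0.$$
In cases B and C, the new terms of the sum add up to $O(|T|+|b|)$, while $|T_{k'}|+|\varepsilon_{k'-1}|=O(\gamma(|T|+|b|))$. So again $\Phi_{k'}\le\Phi_k$. Also $|\varepsilon_{k'-2}|\le\kappa\le\gamma$. Thus the final family is balanced.

After move B, the product of the entries of $\Theta_{k+3}$ has the sign of $hb$, which is negative. Furthermore $|T_{k+3}/\varepsilon_{k+2}|\le C|hb/T|\le\gamma$. So the family is of type II.

After move C, move A is applicable because $\varepsilon_{k+4}\approx-T_{k+5}$. It gives
$$\Theta_{k+6}\sim(Tab^2,\;-Tab^2,\;T^2a^2b^3).\tag{11}$$
The product of the last two entries is positive since $Tab<0$. We also have $|\varepsilon_{k+4}|\approx|T_{k+6}|$ and $|\varepsilon_{k+5}|\le2\kappa|\varepsilon_{k+4}|\le\gamma^3|T_{k+6}|$. Hence CA, and therefore BCA, ends in type I.

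Finally, move A preserves the two size conditions of type I. Three such moves continue the signs $(s,s)$ of $(a,b)$ by $+,s,s$, so AAA preserves $ab>0$. □

**Lemma 3.6.** *Let $\eta$ be a null sequence and let $\rho\in[1.3,\varphi]$. Every family of type I contains initial data whose run is $(\eta,\rho)$–irregular.*

*Proof.* We may assume $\eta_k\ge1/(k+1)$. Put
$$\Lambda:=\frac{21+\sqrt{409}}4,\qquad\rho_0:=\Lambda^{1/9}.$$
Since $\Lambda<10.31<1.3^9$, there is $\vartheta\in[0,1)$ with $\rho=\varphi^{1-\vartheta}\rho_0^{\vartheta}$.

**Construction.** We proceed in stages $j=1,2,\dots$. Stage $j$ begins with a family of type I at a time $k_j$. It applies AAA $\ell_j$ times and then BCA $m_j$ times. Let $N(k)$ be the number of steps before time $k$ that belong to blocks BCA.

Let $\underline T_j>0$ be the minimum of $|T_{k_j}|$ on the family. During the blocks AAA, $|\varepsilon_k|$ decreases by a factor of at most $2\gamma$ per step. As $T_{k+1}=T_k-\varepsilon_k$, we retain $|T_k|\ge\underline T_j/2$. We can therefore choose $\ell_j\ge j$ so large that, at $k=k_j+3\ell_j$,
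$$\frac{N(k)}k\le\frac1j,\qquad\eta_{k+1}\le\frac{\underline T_j}4,\qquad|\varepsilon_{k-1}|\le\frac{|q|\underline T_j}{j}.\tag{12}$$
Then let $m_j$ be the least positive integer for which $N(k_{j+1})/k_{j+1}\ge\vartheta$.

The ratio $N(k)/k$ does not increase during blocks AAA and does not decrease during blocks BCA. At time $k_{j+1}$ it is at most $\max\{\vartheta,1/j\}+O(1/k_{j+1})$. Hence
$$\limsup_{k\to\infty}N(k)/k=\vartheta.\tag{13}$$

The families are nested, nonempty and compact, so they have a common point. All states of its run are aligned. In particular, the run is well-defined and does not terminate. The quotients $\|u^{k+1}\|/\|u^k\|\approx|\varepsilon_k|$ are summable, so it converges q-superlinearly.

**Properties 1) and 3).** Let $k=k_j+3\ell_j$, where a move B begins. By (12),
$$\|u^{k+2}\|/\|u^{k+1}\|\approx|T_k|\ge\underline T_j/2,$$
and so this quotient is at least $\eta_{k+1}$. As $\eta_k\ge1/(k+1)$ and $\|u^k\|=O(2^{-k})$, the q-order is one.

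With $\Theta_k=(T,a,b)$, move B gives $t_{k+3}/t_k\sim T^2h^2$. By (5) we have $qt_k\sim Th^2b$. Thus
$$\|u^{k+3}\|/\|u^k\|^2\sim|qT/b|\ge j/2,$$
which proves 3).

**Property 2).** Put $L_k:=-\log|qt_k|$. At the endpoints of the blocks define
$$x_k:=-(\log|T_k|,\ \log|\varepsilon_{k-2}|,\ \log|\varepsilon_{k-1}|)^T.$$
All entries of $x_k$ are at least $\log(1/\gamma)$, and (5) gives $L_{k-1}\sim\|x_k\|_1$.

Consider consecutive blocks AAA. One move A replaces the quantity $Y:=-\log|a|-\varphi\log|b|$ by $\varphi Y+O(1)$. Thus $\ell$ blocks replace it by $\varphi^{3\ell}(Y+O(1))\sim\varphi^{3\ell}Y$. In type I we have $Y\sim\|x_k\|_1$, because $|a|\le2|T|$. Hence
$$\|x_{k+3\ell}\|_1\sim\varphi^{3\ell}\|x_k\|_1,$$
uniformly in $\ell$.

For a block BCA, inserting $\Theta_{k+3}$ from move B into (11) yields
$$x_{k+9}=Mx_k+O(1),\qquad M:=\begin{pmatrix}3&2&3\\3&2&3\\5&7/2&11/2\end{pmatrix}.$$
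The characteristic polynomial of $M$ is $\lambda(\lambda^2-\frac{21}2\lambda+2)$, so its spectral radius is $\Lambda$. Multiplying by a positive left eigenvector, we obtain in the same way
$$\|x_{k+9m}\|_1\sim\Lambda^m\|x_k\|_1,$$
uniformly in the number $m$ of consecutive blocks.

Since $\ell_j\ge j$, only $O(\sqrt k)$ stages begin before time $k$. Moreover $(L_k)$ is increasing and the blocks have length at most nine. Therefore, as $k\to\infty$,
$$\frac{\log L_k}k-\Big(1-\frac{N(k)}k\Big)\log\varphi-\frac{N(k)}k\log\rho_0\to0.$$
By (13), $\liminf_kL_k^{1/k}=\rho$. As $L_k+\log\|u^k\|$ is bounded, the r-order is $\rho$. □

We can now prove the main result.

**Theorem 3.7.** *Let Assumption 2.1 hold, let $\eta$ be a null sequence, and let $\rho\in[1.3,\varphi]$. Then every neighborhood of $(\bar u,F'(\bar u))$ contains initial data $(u^0,B_0)$, with $B_0^j=a_j^T$ for all $j\in J$, from which Algorithm BROY generates an $(\eta,\rho)$–irregular run.*

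*Proof.* By Lemma 3.6 it suffices to find a family of type I in the given neighborhood. Fix a small $\beta>0$, and then take $\delta>0$ sufficiently small in terms of $\beta$ and $\gamma$.

For $(\zeta,f)\in[\frac12,2]\times W$, define $u^0$ through the local inverse of $F$ by
$$F(u^0)=\frac{\delta^7}q\,(1,0,f).$$
Define the initial matrix by
$$E_0:=\begin{pmatrix}\alpha_1&\beta\\\alpha_2&\delta\end{pmatrix}\oplus\beta I_{d-2},\qquad\alpha_1:=(\zeta-1)\delta-\frac{(d-2)\delta^5}\beta,\qquad\alpha_2:=\frac{\alpha_1\delta-\delta^5}\beta.$$
A direct computation gives
$$D_0=\delta^5,\qquad T_0=\zeta\delta,\qquad X_0=t_0\big(\delta,\,-\alpha_2,\,\delta^5f/\beta\big).$$
Hence $t_{-1}=\delta^5/q$, $t_{-2}=\delta^3/q$ and $\varepsilon_{-2}=\varepsilon_{-1}=\delta^2$. Since $\alpha_2=O(\delta^2/\beta)$, the data are admissible for small $\delta$, and all inequalities required for type I hold.

By (10), $T_1/T_0=\theta/\zeta$ with a continuous $\theta\approx1$. Also $f_0/t_0=f$. Facts (a) and (c) show that $(T_1/T_0,[\frac34,\frac54])$ is a control. Finally, $\|u^0\|\le\beta$ and $\|E_0\|\le2\beta$, and $\beta$ was arbitrarily small. □

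**Remark 3.8.**

1) Theorem 3.7 refutes C1 on each system that satisfies Assumption 2.1. For $d=2$ it also refutes C2 on each such system, so the number $2d=4$ in [Man21a, Theorem 3.6] cannot be lowered for any of them. We do not decide C2 for $d\ge3$.

2) The initial data are obtained by infinitely many successive adjustments. We do not claim that they have positive measure, and the theorem does not conflict with the experiments of [Man21a], which use random data.

If only one equation is nonlinear and all affine rows are exact, Broyden's method reduces to the secant method [Man21a]. Its q-order is $\varphi$ when the reduced second derivative does not vanish [VZ92]. This regularity depends on the exactness of every affine row.

**Corollary 3.9.** *Let $n\ge2$, and let $F$ be $C^2$ near a root $\bar u$ with invertible Jacobian. Let the components $2,\dots,n$ be affine with gradients $a_j$, and suppose that the Hessian of the first component at $\bar u$ does not vanish identically as a quadratic form on $\{a_3,\dots,a_n\}^\perp$. Then, for all $\eta$ and $\rho$ as in Theorem 3.7, there are initial data arbitrarily close to $(\bar u,F'(\bar u))$, with $B_0^j=a_j^T$ for $j\ge3$, whose run is $(\eta,\rho)$–irregular.*

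*Proof.* On the plane $\{a_3,\dots,a_n\}^\perp$, neither the quadratic form nor the linear form $a_2^Tv$ vanishes identically. Choose $v$ at which both are nonzero. Then $F''(\bar u)[v,v]$ is a nonzero multiple of $e_1$, while $F'(\bar u)v$ has a nonzero second component. So Assumption 2.1 holds with $d=2$. □

## 4 The initial matrix $B_0=F'(u^0)$

The matrices in the proof of Theorem 3.7 are specially chosen. We now show that for $d=2$ the standard initialization generically offers no protection.

### 4.1 Irregular runs for two nonlinear equations

Let $Q$ be the bilinear map from Section 2, and let $p^\perp$ denote the rotation of $p\in\mathbb R^2$ by a right angle.

**Assumption 4.1.** Let $d=2$. There is $p\ne0$ with $Q(p,p)=p$ such that
$$z:=2Q(p,p^\perp)=\alpha p+\mu p^\perp$$
satisfies $\alpha\ne0$ and $\mu\notin\{0,1\}$, and $Q(z,z)$ is not a multiple of $z$.

This holds for almost every $Q$, see Remark 4.3.

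**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, let $\eta$ be a null sequence, and let $\rho\in[1.3,\varphi]$. Then there are points $u^0$ arbitrarily close to $\bar u$ such that the run starting from $(u^0,F'(u^0))$ is $(\eta,\rho)$–irregular.*

*Proof.* We use the normalization of Section 2 with $e_1=z/\|z\|$, and we fix $\gamma$ accordingly. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to a new parameter $\delta\to0$, whose sign is chosen later. We will show that the states $(u^6,B_6)$ of suitable runs form a family of type II.

Choose $\omega=\omega(\delta)\ge|\delta|$ with $\omega\to0$ such that, for $\|u\|\le2\|\delta p\|$,
$$\|F(u)-u-Q(u,u)\|\le\omega\|u\|^2,\qquad\|F'(u)-I-2Q(u,\cdot)\|\le\omega\|u\|.$$
We start from
$$u^0=\delta(p+\sigma p^\perp),\qquad|\sigma|\le\sqrt\omega.$$
Let $\sigma_k$ be the slope of $s^k$ in the basis $(p,p^\perp)$. In the steps below $E_k=O(|\delta|)$, so $s^k=-F_k+O(|\delta|\,\|F_k\|)$.

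**Step 1: Four nearly parallel steps.** We have $\sigma_0=\sigma+O(\omega)$ and
$$\nu_0=-\delta^2(p+\sigma z+O(\omega)),\qquad E_0s^0=-2\delta^2(p+\sigma z+O(\omega)).$$
Thus $F_1=\delta^2(p+\sigma z+O(\omega))$ and $\sigma_1=\mu\sigma+O(\omega)$.

For $k\ge1$ write $s^k=\theta_ks^{k-1}+\zeta_kp^\perp$. Then $\zeta_k$ is $\sigma_k-\sigma_{k-1}$ times the $p$-coordinate of $s^k$. The secant equation $E_ks^{k-1}=\nu_{k-1}$ and (1) give
$$F_{k+1}=\nu_k-\theta_k\nu_{k-1}-\zeta_kE_kp^\perp.\tag{14}$$
For $k=1$ we have $\nu_1=O(\delta^4)$ and
$$\theta_1=\delta(1+O(\sqrt\omega)),\qquad\zeta_1=-\delta^2((\mu-1)\sigma+O(\omega)),\qquad E_1p^\perp=\delta(z+O(\sqrt\omega)).$$
Hence $F_2=\delta^3(p+O(\sqrt\omega))$ and $\sigma_2=\mu^2\sigma+O(\omega)$.

By (1), the relation $E_kp^\perp=\delta(z+o(1))$ persists as long as the preceding steps have slope $o(1)$. So (14) yields
$$F_3=\delta^5\big(p+o(1)+\xi_2(z+o(1))\big),\qquad\xi_2:=\frac{\sigma_2-\sigma_1}\delta=\frac{\mu(\mu-1)\sigma+O(\omega)}\delta.$$
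At the two endpoints $\sigma=\pm\sqrt\omega$, the values of $\xi_2$ tend to infinity with opposite signs. We restrict $\sigma$ to a compact interval that $\xi_2$ maps onto $[-\frac1{2|\alpha|},\frac1{2|\alpha|}]$. On this interval,
$$\sigma_3=\frac{\mu\xi_2}{1+\alpha\xi_2}+o(1).$$
Given a fixed compact interval $\mathcal I_0\not\ni0$, we can therefore restrict $\sigma$ further to a compact interval that
$$\xi_3:=(\sigma_3-\sigma_2)/|\delta|^{1/2}$$
maps onto $\mathcal I_0$. There $\sigma_3=o(1)$, hence $\xi_2=o(1)$ and $F_3=\delta^5(p+o(1))$. Now (14) gives
$$F_4=O(\delta^8)+\tau(z+o(1))=\tau(z+o(1)),\qquad\tau:=\delta^6|\delta|^{1/2}\xi_3.$$
The secant equations show that $E_kp=o(|\delta|)$ for $k=2,3,4$. For these $k$ we thus have
$$E_k=\delta(R+o(1)),\qquad R:=\frac{z(p^\perp)^T}{\|p\|^2}=\mu e_1e_1^T+\beta_0e_1e_2^T.$$
Here $\beta_0\ne0$ and $e_1^Tp\ne0$, because $\alpha\ne0$.

**Step 2: The next two steps.** Write $x\simeq y$ if $x=C_*y(1+o(1))$, where $C_*\ne0$ depends neither on $\delta$, including its sign, nor on $\xi_3$ or $\mathcal I_0$. Since $d=2$, we have $A_k=\operatorname{adj}E_k$ and $A_k'=I$.

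The matrix $\operatorname{adj}R=\mu I-R$ maps $p$ to $\mu p$ and annihilates $z$. In particular, it maps $Q(z,z)$ to a nonzero multiple of $p$. From (2) we obtain
$$D_3\simeq\delta^4,\qquad D_4\simeq\delta^6,\qquad D_5\simeq\delta\tau,$$
$$X_4=D_3\delta^5(p+o(1)),\qquad X_5=D_4\tau(z+o(1)).$$
By (1),
$$F_5=\delta\tau(\mu z+o(1)),\qquad E_5=\delta(\beta_0e_1e_2^T+o(1)).$$
We set $\beta:=\beta_0\delta$, so that $q\simeq\delta$.

Recall that $\tau$ has exact order $|\delta|^{13/2}$. In (4), the term containing $X_k$ dominates for $k=4,5$, and we find
$$T_5\simeq\delta^9/\tau,\qquad T_6\simeq\delta^6\tau/(\delta\tau)=\delta^5.$$
In (3) with $k=5$, the term $T_5s^5$ has exact order $\delta^{10}$, while the others are $O(|\delta|^{25/2})$. Hence
$$F_6=t_6(e_1+o(1)),\qquad t_6\simeq\delta^{10},\qquad E_6=\beta(Z+o(1)).$$
Using (2) and (4) once more gives
$$D_6\simeq\delta^2\tau,\qquad X_6=D_5t_5(e_1+o(1)),\qquad D_5t_5\simeq\delta^2\tau^2,\qquad T_7\simeq\tau^2/\delta^8.$$
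Consequently there is a constant $C_*\ne0$ with
$$T_7/T_6=C_*\operatorname{sgn}(\delta)\,\xi_3^2\,(1+o(1)).$$

**Step 3: A family of type II.** Choose the sign of $\delta$ such that $C_*\delta>0$, and let $\mathcal I_0=\pm|C_*|^{-1/2}[\frac12,2]$. By the intermediate value theorem, $T_7/T_6$ covers $[\frac34,\frac54]$.

Regard $(u^6,B_6)$ as new initial data. In the notation of Definitions 2.4 and 3.4, they have
$$t_{-2}\simeq\tau,\qquad t_{-1}\simeq\delta\tau,\qquad t_0\simeq\delta^{10},\qquad(T,a,b)\simeq(\delta^5,\ \delta,\ \delta^9/\tau).$$
Here $b$ has order $|\delta|^{5/2}$, whereas $\kappa$ has order $|\delta|$. For small $|\delta|$ the data are therefore admissible and form a balanced family with $|T|\le\gamma|b|$. Since $Tab\simeq\delta^{15}/\tau$, the sign in $\mathcal I_0$ can be chosen such that $Tab<0$.

The family is thus of type II, and the moves CA turn it into one of type I. Lemma 3.6, applied to $(\eta_{k+6})$, completes the proof. □

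### 4.2 Examples

**Example 1.** Consider Example 1 a) of [Man21a], which is [DS96, Example 8.2.6]:
$$F(u)=\big(u_1^2+u_2^2-2,\ \ e^{u_1-1}+u_2^3-2\big)^T,\qquad\bar u=(1,1)^T.$$
Here $d=n=2$ and
$$Q(w,w)=\tfrac14\big(2w_1^2-3w_2^2,\ 5w_2^2\big)^T.$$
The vector $p=\frac45(3,1)^T$ satisfies $Q(p,p)=p$. With $p^\perp=\frac45(-1,3)^T$ we find
$$z=\tfrac{24}5(-1,1)^T,\qquad\alpha=-\tfrac65,\qquad\mu=\tfrac{12}5.$$
Moreover, $Q(z,z)$ is a nonzero multiple of $(-1,5)^T$. So Assumptions 2.1 and 4.1 hold. Both C1 and C2 fail on this problem with $B_0=F'(u^0)$, which is one of the initializations used in the experiments of [Man21a].

**Example 2.** Example 1 b) of [Man21a] replaces the first component by $2u_1+2u_2-4$. The Hessian of the other component at $\bar u$ is $\operatorname{diag}(1,6)$. With an exact affine row the q-order is $\varphi$. By Corollary 3.9, with the equations interchanged, runs of q-order one start arbitrarily close to $(\bar u,F'(\bar u))$ once this row may be inexact.

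**Remark 4.3.** Assumption 4.1 holds for almost every $Q$ in the six-dimensional space of symmetric bilinear maps on $\mathbb R^2$.

To see this, note that the cubic form $\det(w,Q(w,w))$ has a nontrivial real zero. After a rotation, $Q$ thus belongs to the five-dimensional subspace on which $Q(e_1,e_1)$ is a multiple of $e_1$. Within this subspace, the maps for which no multiple of $e_1$ can serve as $p$ lie in the zero set of a polynomial. This polynomial is nonzero by a rotated copy of Example 1.

The exceptional $Q$ therefore lie in the image of a null set of $[0,2\pi]\times\mathbb R^5$ under a smooth map into $\mathbb R^6$. This image is a null set.

## 5 Summary

For every $C^2$ system that satisfies the curvature condition of Assumption 2.1, we have found initial data with exact affine rows, arbitrarily close to the root and its Jacobian, from which Broyden's method has q-order one. The r-order of these runs can be any number in $[1.3,\varphi]$. Hence the multi-step estimate of [Man21a] cannot be supplemented by a one-step estimate with a vanishing rate on any such system. For $d=2$ its number of steps is optimal on each of them, and for almost every second derivative the irregular runs occur with $B_0=F'(u^0)$. We have not determined whether $2d$ steps are needed on every such system for $d\ge3$, nor how large the set of irregular initial data is.
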